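# Nonequilibrium potential or universal dynamics: a dichotomy for nondegenerate rate networks with arbitrary response functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonequilibrium potential (NEP) of the two-population Wilson–Cowan model works whatever the response functions are. We ask what a network can do when it has no such potential. Consider $n\ge2$ populations with any relaxation times, and a coupling matrix that is invertible, strongly connected and without zero diagonal entries. We prove that there are only two possibilities. Either an explicit matrix condition holds, and there is a NEP for all response functions, or the network is universal. Universality means that, with weights, inputs and relaxation times fixed, suitable responses make a rescaled Poincaré map approximate any orientation-preserving diffeomorphism of $\mathbb R^{n-1}$ on the unit ball. These responses are smooth and can be taken uniformly close to any given sigmoids, although in general they are not monotone. For $n\ge3$, every such network that can have a stable limit cycle can therefore also have a hyperbolic strange attractor.

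## 1 INTRODUCTION

An energy landscape limits what a flow can do. For a system $\dot x=f(x)$ driven by weak noise with diffusion matrix $Q\succeq0$, the natural landscape is the *nonequilibrium potential* $\Phi$ [Graham, 1987]. It solves

$$f^{\mathsf T}\nabla\Phi+(\nabla\Phi)^{\mathsf T}Q\,\nabla\Phi=0,\tag{1}$$

so it cannot increase along deterministic trajectories.

For one excitatory and one inhibitory population, Eq. (1) was solved in [Deza et al., 2018] by tuning a constant matrix $Q$. The tuning involves the weights and relaxation times, but not the response functions. By contrast, the Lyapunov functions of [Cohen and Grossberg, 1983; Hopfield, 1984; Seung et al., 1998], and the recent one of [Retnaraj et al., 2026], use monotonicity of the responses. The NEP is thus a restriction that the circuit alone places on the dynamics. *Can a circuit impose a weaker one?* Could it, for instance, allow stable oscillations but forbid chaos, whatever the responses?

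Earlier work on networks without an energy is mainly of two kinds. One finds oscillations in particular classes, such as nearly symmetric networks [Di Marco et al., 2002] and linear-threshold networks [Nozari et al., 2022]. The other realizes prescribed dynamics by choosing the number of units and their weights [Funahashi and Nakamura, 1993; Vakulenko, 2000]. Here the size and the weights are given. Only $n$ functions of one variable are free, while the target is an arbitrary diffeomorphism in $n-1$ variables.

We show that, for nondegenerate circuits, the absence of the NEP already implies universality. Our notion of universality is modeled on [Turaev, 2015]. Section 2 presents the model. Section 3 gives the NEP and states the dichotomy, which Section 4 proves. Section 5 locates the transition in two examples, and Section 6 discusses the limits of the result.

## 2 THE $n$-POPULATION MODEL

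The activities $x_k$ and currents $v_k$ of $n\ge2$ populations obey

$$\tau_k\dot x_k=-x_k+s_k(v_k),\qquad v=Jx+\mu.\tag{2}$$

Here $T=\operatorname{diag}(\tau_k)\succ0$, and the *responses* $s_k$ are smooth ($C^\infty$) real functions. Draw an arc $k\to j$ when $j\ne k$ and $J_{jk}\ne0$. We call $J$ *nondegenerate* if:

- it is invertible;
- its directed graph is strongly connected;
- every population has a recurrent interaction, $J_{kk}\neq0$.

No sign pattern is imposed. The matrices for which [Deza et al., 2018] obtain their NEP are all nondegenerate.

We write
$$K=J^{-1},\qquad N=JT^{-1},\qquad M=N^{-1}=TK,$$
and denote the columns of $N$ by $b_k$. In terms of the currents, Eq. (2) reads

$$\dot v=N\,[\,s(v)-K(v-\mu)\,].\tag{3}$$

Let $B$ be the closed unit ball of $\mathbb R^{n-1}$. A map $\hat G:B\to\mathbb R^{n-1}$ is a *rescaled return map* if there are an injective affine map $\iota:\mathbb R^{n-1}\to\mathbb R^n$ and a ball $B'\supset B$ with two properties. The flow is transverse to the disk $\iota(B')$, and for each $a\in B$ the trajectory from $\iota(a)$ first returns to that disk at $\iota(\hat G(a))$.

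## 3 NONEQUILIBRIUM POTENTIAL

The two-population construction extends directly under the following condition:

$$\text{for some invertible real }D=\operatorname{diag}(d_k),\quad H:=DJ\ \text{ is symmetric and }\ HT+TH\succeq0.\tag{4}$$

Let $S_k'=s_k$, and put

$$\Phi(x)=\tfrac12x^{\mathsf T}Hx-\sum_kd_kS_k(v_k).\tag{5}$$

If $f$ is the vector field of Eq. (2), then $\nabla\Phi=H(x-s(v))=-HTf$. Hence Eq. (1) holds with $Q$ equal to the symmetric part of $(HT)^{-1}$, which is positive semidefinite by (4). Testing (4) on the eigenvectors of $H$ gives $H\succ0$, so $\Phi$ is confining for bounded responses.

Under (4), no periodic orbit is attracting. Indeed, $\Phi$ would be constant and locally minimal on such an orbit, forcing $\nabla\Phi=0$ and hence $f=0$.

Our result describes every other nondegenerate network.

**Theorem.** *Let $n\ge2$, let $J$ be nondegenerate, and let the relaxation times be arbitrary positive numbers. Exactly one of the following holds.*

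**(I)** *Condition (4) is satisfied, so that Eq. (5) is a NEP for all inputs and all responses.*

**(II)** *Take any input $\mu$, any bounded smooth responses $s_k^0$, any smooth orientation-preserving diffeomorphism $G$ of $\mathbb R^{n-1}$, any integer $r\ge1$ and any $\varepsilon>0$. Then there are smooth responses $s_k$, not necessarily monotone, such that:*

- *$\sup|s_k-s_k^0|<\varepsilon$, and $s_k=s_k^0$ outside an interval of length $\varepsilon$;*
- *Eq. (2) has a rescaled return map $\hat G$ with $\|\hat G-G\|_{C^r(B)}<\varepsilon$.*

The alternatives exclude each other, since $G(a)=a/2$ produces an attracting periodic orbit.

Hyperbolic attractors persist under $C^1$-small perturbations. In case (II), one can therefore produce any finite number of stable limit cycles. For $n\ge3$, one can also produce any finite number of hyperbolic strange attractors, such as suspensions of those in [Plykin, 1974].

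## 4 THEORETICAL ANALYSIS

Assume that $J$ is nondegenerate and that (4) fails. We prove (II) in three steps:

- linear responses can sustain a suitable neutral oscillation;
- small ripples on the responses can deform a bundle of nearby trajectories arbitrarily;
- although the oscillation crosses each ripple twice per period, the second crossing can be compensated.

### 4.1 Algebraically, for linear responses

For $\mu=0$ and $s_k(v)=\gamma_kv$, Eq. (3) is $\dot v=Av$, where $A=N(\Gamma-K)$ and $\Gamma=\operatorname{diag}(\gamma_k)$.

**Proposition 1.** *There are real gains $\gamma_k$, a frequency $\omega>0$ and vectors $w,\ell\in\mathbb C^n$ such that:*

*(a) $i\omega$ is a simple eigenvalue of $A$, and $im\omega$ is not an eigenvalue for any integer $m\ge2$;*

*(b) $Aw=i\omega w$, $\ \ell^{\mathsf T}MA=i\omega\,\ell^{\mathsf T}M$ and $\ell^{\mathsf T}Mw=1$;*

*(c) no $w_j$ vanishes, and $\operatorname{Re}(\ell_kw_k)\ne0$ for some $k$.*

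Put
$$L(\lambda)=(I+\lambda T)K-\Gamma=M(\lambda I-A),\qquad p=\det L,\qquad C=\operatorname{adj}L.$$
Let $\gamma^{(k)}$ denote the gains other than $\gamma_k$. Row $k$ and column $k$ of $C$ do not involve $\gamma_k$, and

$$p=C_{kk}\,(R_k-\gamma_k),\tag{6}$$

with $R_k$ a rational function of $\lambda$ and $\gamma^{(k)}$. Primes on $R_k$ denote $\partial_\lambda$. Since $(R_k-\gamma_k)^{-1}=(L^{-1})_{kk}$,

$$R_k\sim\frac{\lambda\tau_k}{J_{kk}}\quad(\lambda\to\infty),\qquad R_k=\frac{1+\lambda\tau_k}{J_{kk}}\quad\text{when }\gamma^{(k)}=0.\tag{7}$$

Let $\mathbb F$ be the countable field generated by the entries of $J$ and $T$. Call a real tuple *generic* if it is algebraically independent over $\mathbb F$. Generic tuples are dense.

**Lemma 2.** *If $\gamma^{(k)}$ is generic and $\omega$ is real, no entry in row $k$ or column $k$ of $C(i\omega)$ vanishes.*

*Proof.* Let $Z=\operatorname{diag}(z_j)$, with $z_j=\gamma_j/(1+\lambda\tau_j)$. Up to factors $1+\lambda\tau_j$, each entry of $C$ equals the corresponding entry of $\operatorname{adj}(K-Z)$. The latter is a *multiaffine* polynomial, meaning that it has degree at most one in each $z_j$.

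This polynomial is not zero. The matrix $K$ is irreducible because $J$ is. In the expansion $(Z-K)^{-1}=\sum_{m\ge0}Z^{-1}(KZ^{-1})^m$, a shortest path between two given indices contributes a monomial that no other walk between them contributes.

It therefore suffices to show that an irreducible multiaffine $F=\sum_SF_Sz^S\in\mathbb F[z]$ does not vanish at $\lambda=i\omega$ when the gains it involves are generic. Substitute for $z$, clear denominators, and remove the common factor in $\mathbb F[\lambda]$. By Gauss's lemma, the result is an irreducible polynomial
$$g(\lambda,\gamma)=\sum_{S:\,F_S\neq0}F_S\,\pi_S(\lambda)\,\gamma^S,$$
where each $\pi_S$ is a product of factors $1+\lambda\tau_j$.

If every $\pi_S$ equals $1$, then $g=F(\gamma)\ne0$. Otherwise $g$ is irreducible in $\lambda$ over the real field $\mathbb F(\gamma)$. A root $i\omega$ would also be a root of $g(-\lambda,\gamma)$. The two polynomials would then be proportional, and equal by evaluation at $\lambda=0$. Every $\pi_S$ would be even, which is impossible for a nonconstant polynomial with only negative roots. ∎

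*Proof of Proposition 1.* We first establish that

$$J_{kk}R_k'(0)<0\quad\text{for some }k\text{ and some generic }\gamma^{(k)}.\tag{8}$$

The argument factors products of opposite cofactors, an idea used for stable determinantal polynomials in [Al Ahmadieh and Vinzant, 2022].

**If (8) fails, then (4) holds.** Work at $\lambda=0$. By continuity, $J_{jj}R_j'(0)\ge0$ for every $j$ and all gains with $C_{jj}\ne0$.

Take $\gamma^{(1)}$ generic and $\gamma_1=R_1(0)$. Then $p=0$ and
$$C=C_{11}w\ell^{\mathsf T},\qquad w_j=C_{j1}/C_{11},\quad \ell_j=C_{1j}/C_{11}.$$
All entries of $C$ are nonzero by Lemma 2. Equation (6) and the identity $\partial_\lambda p=\operatorname{tr}(CM)$ give

$$\partial_\lambda p=C_{jj}R_j'(0)\quad\text{for all }j,\qquad R_1'(0)=\ell^{\mathsf T}Mw.\tag{9}$$

By (7) and genericity, $R_1'(0)\ne0$. Hence every $J_{jj}C_{jj}$ has the sign of $\partial_\lambda p\neq0$. Since $C_{11}C_{jj}=C_{1j}C_{j1}$, the polynomial $J_{11}J_{jj}C_{1j}C_{j1}$ is positive at generic $\gamma^{(1)}$. It is therefore nonnegative everywhere.

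The real irreducible factors of a nonzero multiaffine polynomial are simple. Each has the form $a\gamma_l+b$, with $a\ne0$ and $b$ independent of $\gamma_l$. It changes sign across the graph $\gamma_l=-b/a$, and only its multiples vanish identically on that graph. As $C_{1j}C_{j1}$ does not change sign, the two cofactors have the same irreducible factors. Thus $C_{1j}=d_jC_{j1}$ for constants $d_j\ne0$, that is, $\ell=Dw$.

From $Lw=0$, $L^{\mathsf T}Dw=0$ and (9), we obtain

$$(DK-K^{\mathsf T}D)w=0,\qquad J_{11}\,w^{\mathsf T}DMw\ge0.\tag{10}$$

Now $w_1=1$ and $\gamma_j=(Kw)_j/w_j$. Counting transcendence degrees shows that $(w_2,\dots,w_n)$ is generic. Any other generic tuple is its image under a field isomorphism fixing $\mathbb F$, so it also arises from generic $\gamma^{(1)}$. By density and homogeneity, (10) holds for every $w\in\mathbb R^n$.

Replace $D$ by $J_{11}D$. Then $H=DJ=D(DK)^{-1}D$ is symmetric, and the substitution $w=Jx$ gives $x^{\mathsf T}HTx\ge0$. This is (4). Since we assume that (4) fails, (8) holds.

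**Choice of the frequency.** Fix $k$ and $\gamma^{(k)}$ as in (8), and consider
$$W(\omega,\gamma^{(k)})=|C_{kk}(i\omega)|^2\operatorname{Im}R_k(i\omega)=\operatorname{Im}\!\left[p(i\omega)\big|_{\gamma_k=0}\,\overline{C_{kk}(i\omega)}\right].$$
This is a polynomial over $\mathbb F$ of degree at most two in each gain. By (7) and (8), it changes sign on $\omega>0$.

Factor $W$ in $\mathbb F[\omega,\gamma^{(k)}]$. At our generic gains, Gauss's lemma shows that distinct irreducible factors have disjoint sets of simple roots in $\omega$. A factor with a positive root must involve a gain, because (7) gives $W(\omega,0)\ne0$ for $\omega>0$. Every positive root therefore has multiplicity at most two, and the sign change supplies a simple one.

Let $\omega$ be the *largest simple positive root*, and let $g$ be its irreducible factor. If $m\omega$ were a root for an integer $m\ge2$, it would be double. Then $g(\cdot,\gamma^{(k)})\,g(\cdot/m,\gamma^{(k)})^2$ would divide $W$, giving degree at least three in some gain. So no such $m\omega$ is a root.

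Set $\gamma_k=R_k(i\omega)$, which is real. By (6) and Lemma 2, $p(i\omega)=0$ and $p(im\omega)\ne0$ for $m\ge2$. Since $\omega$ is a simple root of $W$, we have $\operatorname{Re}R_k'(i\omega)\neq0$. In particular $\partial_\lambda p=C_{kk}R_k'\ne0$ at $i\omega$, which proves (a).

Choose eigenvectors as in (b). Then $C(i\omega)=(\partial_\lambda p)\,w\ell^{\mathsf T}$. Lemma 2 shows that no $w_j$ vanishes, and $\ell_kw_k=1/R_k'(i\omega)$ has nonzero real part. ∎

### 4.2 Locally, for a rippled uniform flow

Let $u\in\mathbb R^n$ have no zero entries. Fix $\rho>0$ with

$$\rho\sum_k|N_{jk}|\le|u_j|/2\quad\text{for all }j.\tag{11}$$

A *ripple* is a map $\phi(y)=(\phi_k(y_k))_k$ with $\phi_k\in C_c^\infty(\mathbb R)$ and $|\phi_k|\le\rho$. In the flow

$$\dot y=u+N\phi(y),\tag{12}$$

every coordinate is monotone, with speed bounded away from zero. A trajectory equal to $a+tu$ for $t\ll0$ therefore equals $\tilde P_\phi(a)+tu$ for $t\gg0$. This defines $\tilde P_\phi$, which induces a *scattering map* $P_\phi$ on $V=\mathbb R^n/\mathbb Ru$.

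From now on, convergence of maps means locally uniform convergence of all derivatives. A map defined on an open subset of $V$ is *attainable* if it is a limit of scattering maps.

**Proposition 3.** *Every orientation-preserving diffeomorphism of $V$ is attainable.*

The scheme of concatenating perturbations and passing to a Lie algebra follows [Berger et al., 2022], and generation by elementary vector fields goes back to [Andersén and Lempert, 1992]. Here we must work with fixed directions $b_k$ and functions of single coordinates. The useful fields appear only at second order, as in oscillatory averaging [Kurzweil and Jarník, 1987].

*Proof.* On any given compact set, the ripple $\phi(y)+\psi(y-\nu u)$ has scattering map $P_\psi\circ P_\phi$ when $\nu$ is large. Thus compositions and limits of attainable maps are attainable.

Let $\mathfrak g$ consist of the smooth vector fields on $V$ whose local flow maps, for both signs of time, are attainable. We use the convergence of Euler's method, applied to a field and its variational equations: if $F_\delta=\mathrm{id}+\delta X+o(\delta)$ as $\delta\downarrow0$, then $(F_{t/m})^m\to e^{tX}$ for $t>0$, on the domain of $e^{tX}$. Applied to products and commutators of flows, this shows that $\mathfrak g$ is a Lie algebra. It is also closed under limits.

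**Fields produced by weak ripples.** Put $q_k=1/u_k$ and take $\phi_k(y_k)=\delta g_k(q_ky_k)$, with $g_k\in C_c^\infty(\mathbb R)$. Then
$$\tilde P_\phi(a)=a+\delta\sum_kb_k\int g_k+O(\delta^2).$$
Since $N$ is invertible, $\mathfrak g$ contains all constant fields. In particular, translations are attainable.

Suppose next that $\int g_k=0$, and let $\hat g_k$ be the compactly supported primitive of $g_k$. The first-order displacement at time $t$ is $\sum_kb_k\hat g_k(q_ka_k+t)$. Substituting it into (12) and integrating by parts gives

$$\tilde P_\phi(a)=a-\delta^2\sum_{j,k}q_jN_{jk}b_j\int g_j(q_ja_j+t)\,g_k(q_ka_k+t)\,dt+O(\delta^3).\tag{13}$$

For $j\ne k$, define a covector and a vector on $V$ by
$$\alpha_{jk}(a)=q_ja_j-q_ka_k,\qquad \beta_{jk}=q_jN_{jk}b_j+q_kN_{kj}b_k.$$
If only $g_j$ and $g_k$ are nonzero, the coefficient of $\delta^2$ in (13) is a constant minus $h(\alpha_{jk}(a))\beta_{jk}$, where
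$$h(\xi)=\int g_j(\xi+t)g_k(t)\,dt.$$
A translation removes the constant, and replacing $g_k$ by $-g_k$ reverses the sign of $h$.

These functions $h$ are dense in $C^\infty(\mathbb R)$. Indeed, let $g_j$ agree with the target function on a large interval, and let $g_k$ be an approximate delta function minus a distant translate of it. Consequently

$$h(\alpha_{jk}(\cdot))\,\beta_{jk}\in\mathfrak g\quad\text{for all }h\in C^\infty(\mathbb R).\tag{14}$$

**Irreducibility, for generic $u$.** Assume for now that $u$ is generic. The covectors $\alpha_{jk}$ attached to arcs span $V^*$, because the graph is connected.

The corresponding vectors $\beta_{jk}$ span $V$. To see this, write a nonzero covector on $\mathbb R^n$ as $u^{\mathsf T}\Lambda M$, with $\Lambda=\operatorname{diag}(\lambda_j)$. It annihilates all $\beta_{jk}$ exactly when
$$\lambda_jN_{jk}+\lambda_kN_{kj}=0\qquad(j\ne k).$$
A zero among the $\lambda_j$ would propagate along all arcs. Hence a nonzero solution is invertible and unique up to scale, and it can be taken over $\mathbb F$. If the covector also annihilated $u$, genericity would make $\Lambda M$ antisymmetric. Its inverse $N\Lambda^{-1}$ would then be antisymmetric, contradicting $N_{kk}\ne0$.

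For an arc $k\to j$, direct calculation and genericity give

$$\alpha_{jk}(\beta_{jk})=N_{jj}N_{jk}q_j^2-N_{kk}N_{kj}q_k^2\ne0.\tag{15}$$

For consecutive arcs $k\to j\to l$ with $l\ne k$, we also have $\alpha_{lj}(\beta_{jk})\ne0$, since its coefficient of $q_lq_j$ is $N_{lj}N_{jk}$.

Let $\mathfrak g_0$ be the algebra of linear fields in $\mathfrak g$. It contains every $\beta_{jk}\otimes\alpha_{jk}$. A nonzero $\mathfrak g_0$-invariant subspace contains the vector $\beta_{jk}$ of some arc, because the $\alpha_{jk}$ span $V^*$. Following consecutive arcs, it contains all these vectors. So $\mathfrak g_0$ acts irreducibly on $V$, and hence on $V^*$.

**All linear fields.** By (15), $\mathfrak g_0$ contains a projection $E=\beta\otimes\alpha$, where $\alpha=\alpha_{jk}$, $\beta$ is a multiple of $\beta_{jk}$, and $\alpha(\beta)=1$.

If $Y\in\mathfrak g_0$, then $(I-E)YE\in\mathfrak g_0$, since it is the component of $Y$ in the $(-1)$-eigenspace of $\operatorname{ad}E$. Also $EYE$ is a multiple of $E$. Thus $YE\in\mathfrak g_0$. The identity
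$$[Y,a\otimes\alpha]\,E=\big(Ya-\alpha(Y\beta)\,a\big)\otimes\alpha$$
now shows that $\{a:a\otimes\alpha\in\mathfrak g_0\}$ is an invariant subspace. It contains $\beta$, so it equals $V$. Dually, $\beta\otimes a^*\in\mathfrak g_0$ for every $a^*\in V^*$. Finally,
$$[a\otimes\alpha,\beta\otimes a^*]=a\otimes a^*-a^*(a)E,$$
so $\mathfrak g_0=\mathfrak{gl}(V)$.

**All diffeomorphisms.** If $\dim V=1$, (14) already contains every field. Otherwise, all of $GL^+(V)$ is attainable, so $\mathfrak g$ is invariant under conjugation by that group. The group acts transitively on pairs $(\alpha,\beta)$ with $\alpha(\beta)=1$. By (14) and linearity in $\beta$, it follows that $\mathfrak g$ contains $h(\alpha(\cdot))\beta$ for all $h,\alpha,\beta$. Powers of linear forms span the polynomials, so by density $\mathfrak g$ contains every smooth field.

An orientation-preserving diffeomorphism $G$ is smoothly isotopic to the identity: translate it, use $(G(ta)-G(0))/t$, and then use connectedness of $GL^+(V)$. It is thus the time-one map of a time-dependent field. Freezing that field on short time intervals shows that $G$ is attainable.

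**Removing genericity.** For arbitrary $u$, choose $c$ with $|c_k|\le\rho/2$ such that $u'=u+Nc$ is generic. The pair $(u',\rho/2)$ satisfies (11). Let $\chi$ be a smooth monotone step, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\zeta_k(y_k)=c_k\chi(y_k/u_k)$.

The field $u+N\zeta$ carries lines parallel to $u$ to lines parallel to $u'$, and $u'-N\zeta$ does the reverse. They define diffeomorphisms
$$E_-:V\to\mathbb R^n/\mathbb Ru',\qquad E_+:\mathbb R^n/\mathbb Ru'\to V,$$
which preserve the orientations induced by $u$ and $u'$.

Given a ripple $\psi$ for $(u',\rho/2)$, with scattering map $P'_\psi$, set
$$\phi(y)=\zeta(y+\nu u')+\psi(y)-\zeta(y-\nu u').$$
This is a ripple for $(u,\rho)$. On any given compact set, for large $\nu$,
$$P_\phi(a-\nu u')-\nu u'=E_+\circ P'_\psi\circ E_-(a).$$
Translations were shown to be attainable without genericity, so the right-hand side is attainable. Since $P'_\psi$ can approximate $E_+^{-1}\circ G\circ E_-^{-1}$, the proposition follows. ∎

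### 4.3 Globally, for one turn of the oscillation

Take the data of Proposition 1. The linear system has the elliptic orbit
$$\bar v(t)=\operatorname{Re}(we^{i\omega t}),\qquad \bar v_k(t)=|w_k|\cos\theta_k(t),\qquad\theta_k(t)=\omega t+\arg w_k,$$
with period $\Theta=2\pi/\omega$. Multiplying $w$ and $\ell$ by opposite phases, arrange that $u=\dot{\bar v}(0)$ has no zero entries. We use $V$ and $\alpha_{jk}$ for this $u$.

Each current $\bar v_k$ returns to its initial value at exactly one time $t_k\in(0,\Theta)$, with velocity $-u_k$. Some of the $t_k$ may coincide.

For $z\in\mathbb R^n$ and a tuple $\eta=(\eta_k)$ of real polynomials in one variable, let $y_{z,\eta}$ solve

$$\dot y=Ay+N\eta(\bar v(t)),\qquad y(0)=z.\tag{16}$$

Define the linear map $\Delta(z,\eta)=y_{z,\eta}(\Theta)-z \pmod{\mathbb Ru}$.

**Lemma 4.** *The map $\Delta$ is onto $V$. On each of its level sets, the numbers*
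$$\big|\alpha_{jk}\big(y_{z,\eta}(t_k)-z\big)\big|,\qquad j\ne k,\tag{17}$$
*can all be made arbitrarily large simultaneously.*

*Proof.* Suppose that a real covector $\psi_0^{\mathsf T}$ annihilates $u$ and the image of $\Delta$. Varying $z$ shows that $\psi(t)^{\mathsf T}=\psi_0^{\mathsf T}e^{-At}$ is $\Theta$-periodic. By Proposition 1(a),
$$\psi(t)^{\mathsf T}=\psi_c^{\mathsf T}+\operatorname{Re}\big(c\,e^{-i\omega t}\ell^{\mathsf T}M\big)$$
for a constant vector $\psi_c$ and some $c\in\mathbb C$. Varying $\eta$ gives
$$\int_0^\Theta\psi(t)^{\mathsf T}b_k\,\eta_k(\bar v_k(t))\,dt=0.$$

Constant $\eta_k$ give $\psi_c=0$. Linear $\eta_k$ give $\operatorname{Re}(c\,\ell_kw_k)=0$ for every $k$. Since $\ell^{\mathsf T}Mu=i\omega/2$, the condition $\psi_0^{\mathsf T}u=0$ makes $c$ real. Proposition 1(c) forces $c=0$, which proves surjectivity.

Next fix $j\ne k$, and choose $l$ with $\alpha_{jk}(b_l)\ne0$. Using a Chebyshev polynomial, take $\eta_l(\bar v_l)=\cos m\theta_l$ with $m\ge2$, and set the other $\eta$'s to zero. Equation (16) then has the periodic solution
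$$y(t)=\operatorname{Re}\big[(im\omega I-A)^{-1}b_l\,e^{im\theta_l(t)}\big]=\frac{b_l\sin m\theta_l(t)}{m\omega}+O(m^{-2}).$$
This gives an element of $\ker\Delta$, on which the functional in (17) equals
$$\frac{\alpha_{jk}(b_l)}{m\omega}\big[\sin m\theta_l(t_k)-\sin m\theta_l(0)\big]+O(m^{-2}).$$

Here $\theta_l(0)\notin\pi\mathbb Z$ and $\theta_l(t_k)\not\equiv\theta_l(0)\pmod{2\pi}$. Viewed as a sum of exponentials in $m$, the bracket thus has a nonzero coefficient of $e^{im\theta_l(0)}$, so it does not tend to zero.

Each of the finitely many functionals is therefore nontrivial on $\ker\Delta$. Some element of the kernel is annihilated by none of them, and adding large multiples of it proves the claim. ∎

*Proof of (II).* Identify $\mathbb R^{n-1}$ with a complement of $\mathbb Ru$, and hence with $V$. Since $e^{A\Theta}u=u$, the matrix $e^{A\Theta}$ induces a linear map $U$ of $V$, with $\det U=\det e^{A\Theta}>0$. By Proposition 3, fix a ripple $\phi$ such that
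$$\|U\circ P_\phi-G\|_{C^r(B)}<\varepsilon/2.$$

For the moment take $\mu=0$ and $s_k(v)=\gamma_kv+\sigma_k(v)$, where

$$\sigma_k(v)=\delta\,\eta_k(v)+\phi_k\!\left(\frac{v-\bar v_k(0)}{\delta}-z_k\right).\tag{18}$$

We choose $(z,\eta)$ next, and $\delta>0$ last.

**The limit $\delta\to0$.** With $v=\bar v(t)+\delta y$, Eq. (3) becomes

$$\dot y=Ay+N\eta(\bar v+\delta y)+\frac1\delta\sum_kb_k\,\phi_k\!\left(\frac{\bar v_k(t)-\bar v_k(0)}\delta+y_k-z_k\right).\tag{19}$$

Choose $t_0<0$ with $\Theta+t_0>\max_kt_k$, and consider $t\in[t_0,\Theta+t_0]$. For bounded $y$, the $k$-th singular term vanishes outside windows of length $O(\delta)$ around $0$ and $t_k$, because both level crossings are transverse. Outside the windows, (19) converges to the linear equation in (16).

Near $t=0$, use the fast time $t'=t/\delta$ and the variable $Y=y-z+t'u$. The equation converges, with all derivatives, to (12). Its limiting effect is the jump
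$$y\mapsto z+\tilde P_\phi(y-z).$$

Near a second crossing time $t_*$, use $t'=(t-t_*)/\delta$ and $Y=y-z-t'u$. The limit is

$$\frac{dY}{dt'}=-u+\sum_{k:\,t_k=t_*}b_k\phi_k(Y_k).\tag{20}$$

By (11), this also has a globally defined scattering map, which gives the jump at $t_*$.

For a compact set of initial values, choose the bound on $y$ larger than all the limiting trajectories, including their fast parts. Smooth dependence on parameters, applied to each of the finitely many time intervals, shows that this bound is respected for small $\delta$. It also shows that the time map of (19) converges, with all derivatives, to the composition of the linear flows and the jumps.

**The second crossings become translations.** In (20), each coordinate spends a bounded time in the support of its ripple. A trajectory that starts as $a'-t'u$ therefore stays within a bounded distance of $a'-t'u$, uniformly in $a'$. So the $k$-th ripple acts only when $|t'-a'_k/u_k|\le c_0$, where $c_0$ depends only on $\phi$, $u$ and $N$.

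Suppose that $|\alpha_{jk}(a')|>2c_0$ for all distinct $j,k$ with $t_j=t_k=t_*$. Then the ripples act one at a time. The $k$-th one adds the constant vector
$$\kappa_k=b_k\int\frac{\phi_k(\xi)\,d\xi}{|-u_k+N_{kk}\phi_k(\xi)|},$$
which is independent of $a'$, $z$ and $\eta$.

Start at $y(t_0)=y_{z,\eta}(t_0)+e^{At_0}a$, with $a\in2B$. As long as the separation condition holds, the limiting trajectory for $t>0$ is

$$y(t)=y_{z,\eta}(t)+e^{At}\tilde P_\phi(a)+\sum_{k:\,t_k<t}e^{A(t-t_k)}\kappa_k.\tag{21}$$

The last two terms are bounded independently of $(z,\eta)$. By Lemma 4, we can choose $(z,\eta)$ with

$$\Delta(z,\eta)=-\sum_ke^{A(\Theta-t_k)}\kappa_k\pmod{\mathbb Ru},\tag{22}$$

and with the numbers (17) as large as we wish. At a crossing, $a'$ is the value of $y-z$ just before the jump. Induction over the successive crossing times therefore proves the separation condition, and hence (21), throughout the turn.

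**The return map.** The forcing in (16) is $\Theta$-periodic. Equations (21) and (22) thus give
$$y(\Theta+t_0)\in y_{z,\eta}(t_0)+e^{At_0}\big(e^{A\Theta}\tilde P_\phi(a)+\mathbb Ru\big).$$
Define
$$\iota(a)=\bar v(t_0)+\delta\big(y_{z,\eta}(t_0)+e^{At_0}a\big),$$
and take a ball $B'$ containing $B$ and $UP_\phi(B)$ in its interior.

Near $\iota(B')$, rescale space and time by $\delta$. The vector field then converges to the constant $e^{At_0}u$, which is transverse to the section. Sliding the endpoint along the flow to the section converges to projection along that vector. The resulting rescaled map converges to $U\circ P_\phi$ in $C^r(B)$.

This is the *first* return. The trajectories stay within $O(\delta)$ of $\bar v(t)$, which traces an embedded ellipse. They can therefore meet the disk only within time $O(\delta)$ of the start or end of the turn, and they cross it once at each. Fix $\delta$ small enough that the total error is below $\varepsilon$.

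**Arbitrary inputs and given responses.** The construction takes place inside some cube $|v_k|<R$. By Brouwer's theorem, the bounded responses $s^0$ have an equilibrium $x^*=s^0(v^*)$, with $v^*=Jx^*+\mu$. For large $\nu$, put
$$\tilde s_k(v_k^*+\xi)=x_k^*+\gamma_k\xi+\nu^{-1}\sigma_k(\nu\xi).$$
Using a smooth cutoff with values in $[0,1]$, let $s_k$ equal $\tilde s_k$ for $|\xi|\le R/\nu$ and $s_k^0$ for $|\xi|\ge2R/\nu$. Then $\sup|s_k-s_k^0|=O(1/\nu)$.

Inside the cube, the variable $\nu(v-v^*)$ obeys exactly the system just constructed. The change of variables is affine, so the rescaled return map is the same. Taking $\nu$ large proves (II) and the theorem. ∎

## 5 DIFFERENT RELAXATION TIMES

For the excitatory–inhibitory pair of [Deza et al., 2018],
$$J=\begin{pmatrix}j_{11}&-j_{12}\\ j_{21}&-j_{22}\end{pmatrix},\qquad j_{kl}>0,\quad\det J\neq0,$$
symmetry forces $D\propto\operatorname{diag}(j_{21},-j_{12})$. Equation (5) is then their potential, up to a factor and an additive constant. Condition (4) becomes

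$$\frac{(\tau_1+\tau_2)^2}{4\tau_1\tau_2}\le\frac{j_{11}j_{22}}{j_{12}j_{21}}.\tag{23}$$

For equal times, this is the condition $\det J<0$ used in that paper. For unequal times it is stronger: beyond (23), the matrix $Q$ is indefinite and cannot be a diffusion matrix. The weights $(j_{11},j_{12},j_{21},j_{22})=(12,4,13,11)$ studied there allow a ratio of relaxation times up to $(53+\sqrt{2640})/13\approx8.03$. Their example with ratio $4$ lies within this range. Beyond it, alternative (II) applies.

With three populations, the same mechanism gives chaos. Let two excitatory populations compete through a shared inhibitory one:
$$J=\begin{pmatrix}2&-1&0\\1&-2&1\\0&-1&2\end{pmatrix},\qquad T=\operatorname{diag}(1,\tau,1).$$
Here $D\propto\operatorname{diag}(1,-1,1)$, and (4) reduces to $(1+\tau)^2\le8\tau$. For
$$3-2\sqrt2\le\tau\le3+2\sqrt2,$$
no responses produce even one attracting cycle. For *every* other $\tau>0$, however close to this interval, suitable responses produce a hyperbolic strange attractor.

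More generally, (4) requires
$$(\tau_j+\tau_k)^2H_{jk}^2\le4\tau_j\tau_kH_{jj}H_{kk},$$
and strong connectivity determines $H$ up to scale. Every nondegenerate circuit therefore becomes universal once the relaxation times of one coupled pair differ by a large enough factor.

Many circuits are universal for all relaxation times. A single one-way connection prevents $DJ$ from being symmetric. So does $J_{12}J_{23}J_{31}\ne J_{21}J_{32}J_{13}$, which holds for almost every $J$ when $n\ge3$.

## 6 CONCLUSIONS

For nondegenerate circuits with unrestricted smooth responses, the explicit NEP marks the whole boundary between landscape dynamics and universality. Suppose that every choice of bounded responses admits some continuous function that decreases strictly along nonstationary trajectories. Then (II) is impossible, so Eq. (5) is already a NEP. If instead the circuit can sustain one stable oscillation, it can approximate every orientation-preserving return map of the largest dimension available.

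The result has three limits.

- **The responses are steep and in general not monotone.** Uniform closeness cannot be improved to $C^1$ closeness, since responses with small slopes give a contraction. Nor can monotonicity be required in general. With positive weights, increasing responses give a cooperative system, which has no attracting cycle [Hirsch, 1985], whether or not (4) holds.
- **Some assumption on self-coupling is necessary.** If all $J_{kk}$ vanish, (4) fails because $H$ has zero diagonal. But the divergence is then $-\sum_k1/\tau_k$, so repelling cycles are impossible and (II) fails too. We have not settled the case in which only some $J_{kk}$ vanish.
- **The prescribed dynamics occupies a thin tube.** We give no estimate of its width, or of the noise level at which it remains visible.

Increasing responses do suffice if each population is given a partner of opposite sign. Take $s^0=0$ in (II). Each $s_k$ then has compact support, so it is a difference $s_k^+-s_k^-$ of bounded, strictly increasing smooth functions. In the network
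$$\tau_k\dot x_k^\pm=-x_k^\pm+s_k^\pm(v_k),\qquad v=J(x^+-x^-)+\mu,$$
the difference $x^+-x^-$ obeys Eq. (2), and so displays the prescribed dynamics.
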